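# A HALF-HÖLDER CURVATURE THRESHOLD FOR FLOW MATCHING ON COMPACT MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasserstein error bounds for Riemannian Flow Matching assume a Lipschitz velocity field. That field depends on the metric, so we ask which geometric bounds control it. We study geodesic interpolation between independent endpoints whose densities are Lipschitz and bounded above and below. The manifolds are closed, have dimension at least two, and satisfy bounds on curvature, injectivity radius and diameter. If the $\alpha$-Hölder seminorm of the Ricci tensor is also bounded for some $\alpha>1/2$, we prove a uniform Lipschitz bound on the velocity. The Wasserstein error is then at most a constant times the sup-norm velocity error. The uniform Lipschitz bound fails for every $\alpha\le 1/2$. For $\alpha<1/2$ we construct smooth tori, converging to a flat torus in $C^{2,\alpha}$ and carrying uniform base and target, on which a sup-norm velocity error $\epsilon$ causes a Wasserstein error of at least $(\log 1/\epsilon)^{-C}$. Along this family, exact empirical risk minimization over a realizable class of two fields has no polynomial Wasserstein rate.

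## 1 INTRODUCTION

Riemannian Flow Matching (RFM) (Chen & Lipman, 2024) joins a noise sample to a data sample by a geodesic and regresses the velocity of that geodesic on its position. New samples are produced by following the fitted field. A guarantee for this method must therefore turn a velocity error into a distributional error.

Baheri (2026) does so on compact manifolds, at the cost of a factor $\exp(C_{\rm geo}L)$. Here $C_{\rm geo}$ depends on a curvature bound $\kappa$ and an injectivity radius bound $r_0$, and $L$ is an assumed Lipschitz constant for the regression target and the hypothesis class. Given $L$, geometry affects only constants. That paper proposes sharpening these constants and relaxing its path-consistency assumption as future work.

The regression target, however, is determined by the metric and the two distributions. The natural improvement would derive its regularity from those data and obtain stability from bounded geometry alone. We show that this is impossible, even when both distributions are uniform, and we determine how much Hölder regularity of the curvature must be added.

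**Our contributions.** All results concern geodesic interpolation with independent endpoints in dimension $d\ge2$. We assume bounded curvature and diameter, injectivity radius bounded below, and Lipschitz densities bounded above and below.

- **Uniform regularity above one half.** A bound on the $\alpha$-Hölder seminorm of the Ricci tensor with $\alpha>1/2$ gives a uniform Lipschitz bound for all $t\in[0,1]$, with no condition on the cut locus. Path consistency and linear stability follow (Theorem 1).
- **A logarithmic lower bound below one half.** On smooth tori that become flat in $C^{2,\alpha}$, for any fixed $\alpha<1/2$, a velocity error $2^{-N}$ causes a Wasserstein error of at least $N^{-C}$ (Theorem 2). Empirical risk minimization can select the offending field (Corollary 2).
- **An exact threshold.** The uniform Lipschitz bound also fails at $\alpha=1/2$ (Theorem 3), so it holds if and only if $\alpha>1/2$.

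**Organization.** Section 2 reviews earlier work, and Section 3 gives the setting and the results. Section 4 describes the tori used for the lower bound. All proofs are in the appendix.

## 2 RELATED WORK

**Stability of flow matching.** In Euclidean space, Benton et al. (2024) bound the sampling error in terms of the velocity error and a Lipschitz constant. Kunkel (2025), Stéphanovitch (2026) and Gao & Jiao (2026) derive two-sided or one-sided Lipschitz bounds from assumptions on the target. Zhou (2026) gives examples in which a small mean-square error destabilizes Euler sampling in the tails. Our lower bound uses a compact space, a sup-norm error and exact integration.

**Flow matching on manifolds.** The closest results are those of Baheri (2026) and Guan et al. (2026). The latter prove total variation bounds under regularity assumptions on the velocity. They verify those assumptions, with early stopping, on spheres and on positive definite matrices, and they identify the cut locus as the difficulty on general compact manifolds. Cai et al. (2026) study the singular behavior of individual regression labels at the cut locus. Theorem 1 controls the conditional mean of these labels on every smooth closed manifold of dimension at least two. We know of no earlier threshold in terms of the regularity of the metric.

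**Geometric and dynamical tools.** Itoh & Tanaka (2001), Li & Nirenberg (2005) and Castelpietra & Rifford (2010) prove Lipschitz continuity of the cut time. Li and Nirenberg treat $C^{2,1}$ boundaries and show that $C^{2,\alpha}$ does not suffice. Our Lemma 2 uses the competing-path method of this literature, and pairs a weaker estimate with a vanishing Jacobian. The exponent $1/2$ is also the threshold for the integral of Young (1936), whose mechanism we use. Alternating sinusoidal shears are a standard model of chaotic advection (Pierrehumbert, 1994), and the cone argument for them is classical. Our construction makes such shears appear in the RFM velocity by changing only the metric.

## 3 MAIN RESULTS

### 3.1 SETTING AND REGRESSION TARGET

Let $(\mathcal M,g)$ be a smooth, connected, closed manifold of dimension $d\ge2$. Draw $X_0\sim\mu_0$ and $X_1\sim\mu^*$ independently, from laws with densities $\rho_0$ and $\rho_1$. Let $(X_t)_{t\in[0,1]}$ be the almost surely unique minimizing geodesic between them. The label and the regression target are

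$$Y_t=\dot X_t=\frac{\log_{X_t}X_1}{1-t},\qquad v^\dagger(t,x)=\mathbb E[Y_t\mid X_t=x].$$

The label has norm at most the diameter, so its denominator needs no regularization. We write $p_t$ for the density of $X_t$, and use the versions of $p_t$ and $v^\dagger$ given by Lemma 1.

A time-dependent vector field $w$ is *admissible* if it is Borel, bounded, and Lipschitz in $x$ uniformly in $t$. Lipschitz and Hölder seminorms of tensors use parallel transport along minimizing geodesics. We write $\Phi^w_t$ for the flow of $w$, $\mu^w=(\Phi_1^w)_\#\mu_0$ for the generated law, and $\|\cdot\|_\infty$ for the supremum over $(t,x)$.

### 3.2 ASSUMPTIONS

**Assumption 1** (Bounded geometry). *The sectional curvature satisfies $|K|\le\kappa$, the injectivity radius is at least $r_0$, and the diameter is at most $D$.*

**Assumption 2** (Endpoint densities). *For $i=0,1$ we have $\Lambda^{-1}\le\rho_i\le\Lambda$ and $\operatorname{Lip}\rho_i\le\Lambda$.*

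**Assumption 3** (Hölder curvature). *For a given $\alpha\in(0,1)$, the $\alpha$-Hölder seminorm of the Ricci tensor is at most $\kappa$.*

For fixed positive parameters $(d,\kappa,r_0,D,\Lambda)$, let $\mathcal G_\alpha$ be the class of all $(\mathcal M,g,\mu_0,\mu^*)$ satisfying these assumptions.

### 3.3 THE THRESHOLD: CURVATURE ⇒ STABILITY

**Theorem 1** (Uniform regularity above one half). *Let $1/2<\alpha<1$. There are constants $c,C,L>0$, depending only on $(\alpha,d,\kappa,r_0,D,\Lambda)$, such that throughout $\mathcal G_\alpha$ and for all $t\in[0,1]$,*

$$c\le p_t\le C,\qquad \operatorname{Lip}v^\dagger(t,\cdot)\le L,\qquad (\Phi_t^{v^\dagger})_\#\mu_0=p_t\,\mathrm{vol}_g .$$

*Every admissible field $w$ satisfies $W_2(\mu^w,\mu^*)\le e^L\|w-v^\dagger\|_\infty$.*

**Remark 1** (Assumptions that become conclusions). For this interpolation, Theorem 1 supplies Assumptions 3 and 7 of Baheri (2026) and the part of Assumption 4 there that concerns $v^\dagger$. It also shows that the misspecification gap is zero. Every smooth closed manifold of dimension at least two, with positive Lipschitz densities, belongs to $\mathcal G_\alpha$ for suitable parameters.

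Let $\mathbb T^d=\mathbb R^d/(2\mathbb Z)^d$. In the next two theorems, $\mu_0$ and $\mu^*$ both equal the normalized volume of the metric in question. For the flat metric this choice gives $v^\dagger=0$.

**Theorem 2** (Logarithmic lower bound below one half). *Let $d\ge2$ and $0<\alpha<1/2$. There are an integer $k=k(\alpha)$ and smooth metrics $g_N$ on $\mathbb T^d$, converging to the flat metric in $C^{2,\alpha}$, with the following property. For all large $N$, there is an admissible field $w$ with*

$$\|w-v^\dagger\|_\infty\le2^{-N},\qquad W_2(\mu^w,\mu^*)\ge N^{-3k}.$$

*Both $w$ and $v^\dagger$ are $N^k$-Lipschitz in space.*

**Theorem 3** (Failure at one half). *For every $d\ge2$ there are smooth metrics on $\mathbb T^d$, converging to the flat metric in $C^{2,1/2}$, along which $\operatorname{Lip}v^\dagger(3/4,\cdot)\to\infty$.*

Let $\Omega_\alpha(\epsilon)$ be the supremum of $W_2(\mu^w,\mu^*)$ over $\mathcal G_\alpha$ and over admissible $w$ with $\|w-v^\dagger\|_\infty\le\epsilon$.

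**Corollary 1** (Dichotomy). *Fix $d\ge2$, $\kappa>0$, $r_0\le1/2$, $D\ge2\sqrt d$ and $\Lambda\ge2^{d+1}$. The Lipschitz constants of $v^\dagger$ are uniformly bounded over $\mathcal G_\alpha$ if and only if $\alpha>1/2$. For small $\epsilon$, and with $C$ independent of $\epsilon$,*

$$\Omega_\alpha(\epsilon)\le C\epsilon\quad\text{if }\alpha>\tfrac12,\qquad\qquad \Omega_\alpha(\epsilon)\ge(\log1/\epsilon)^{-C}\quad\text{if }\alpha<\tfrac12 .$$

*In particular, Assumptions 1 and 2 imply no uniform bound $W_2(\mu^w,\mu^*)\le C\|w-v^\dagger\|_\infty^\gamma$ with $\gamma>0$.*

**Corollary 2** (Empirical risk minimization). *Let $d\ge2$ and $0<\alpha<1/2$. Take the metric and the field of Theorem 2 with $N=\lceil\log_2n\rceil$. Let $\hat v$ minimize the empirical squared loss over $\{v^\dagger,w\}$, computed from $n$ independent copies of $(T,X_T,Y_T)$ with $T$ uniform on $[0,1]$. Then $\|\hat v-v^\dagger\|_\infty\le1/n$, but for all large $n$,*

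$$\mathbb P\Big(W_2(\mu^{\hat v},\mu^*)\ge\lceil\log_2n\rceil^{-3k}\Big)\ge\frac13 .$$

**Remark 2** (Scope of the lower bounds). With exact integration, Corollary 2 satisfies all seven assumptions of Baheri (2026). Every constant in them is independent of $n$ except $L$, which is polylogarithmic in $n$. The example is thus consistent with the bound there, and shows that its dependence on $L$ cannot be replaced by a dependence on bounded geometry. The metric varies with $n$, and Theorem 1 shows that this is necessary for smooth metrics. The result concerns velocity regression and is not a minimax bound, since the zero field would sample these targets exactly.

**Summary.** Above the threshold, sup-norm velocity accuracy $1/n$ guarantees Wasserstein accuracy $O(1/n)$. Below it, the same accuracy guarantees at best a negative power of $\log n$, however small the curvature bound is.

## 4 THE ALMOST FLAT TORI

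### 4.1 CONSTRUCTION

We work in dimension two. Higher dimensions follow by taking a product with a flat torus. Table 1 lists the parameters. The integer $k$ is chosen large in terms of $\alpha$, and then $N\to\infty$.

Table 1: Parameters of the construction.

| Parameter | Value | Role |
|---|---|---|
| $\delta$ | $N^{-k}$ | wavelength of the curvature ripples |
| $\lambda$ | $N^{25}\delta^{1/2}$ | strength of a rippled patch |
| $\sigma$ | $N^{-54}$ | radial half-width of a patch |
| $\omega$ | $N^{-28}$ | angular half-width of a patch |
| $\tau$ | $N^{-5}$ | half-length of a time window |
| $R$ | $N^4$ | radius of the observed disc, in units of $\delta$ |

For $1\le j\le N$, put

$$t_j=\tfrac34+2j\tau,\qquad I_j=[t_j-\tau,t_j+\tau],\qquad s_j^-=-(t_j-\tau),\qquad s_j^+=1-t_j-\tau .$$

Let $\theta_j=6j\omega$ for odd $j$ and $\theta_j=\pi/2+6j\omega$ for even $j$. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with integral one, and set

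$$\chi_j(\phi)=\chi\Big(\frac{\phi-\theta_j}{\omega}\Big),\qquad b_j(r)=\frac1\sigma\sum_\pm\chi\Big(\frac{r-s_j^\pm}{\sigma}\Big).$$

We use signed polar coordinates $x=re_\phi$, where $e_\phi=(\cos\phi,\sin\phi)$, $r\in\mathbb R$ and $-\pi/4<\phi<3\pi/4$. Define

$$u=\lambda\delta^2r^2\sum_{j=1}^Nb_j(r)\chi_j(\phi)\cos(\phi/\delta),\qquad g_N=e^{2u}|dx|^2,\tag{1}$$

with $u$ extended periodically. The metric is flat outside $N$ pairs of small patches. The two patches of each pair lie on opposite sides of the origin.

### 4.2 THE VELOCITY NEAR THE ORIGIN

Let $\nu_j=1/s_j^+-1/s_j^-\in[5,6]$. Put $U_j(\xi)=(\cos\nu_j\xi_2,0)$ for odd $j$ and $U_j(\xi)=(0,\cos\nu_j\xi_1)$ for even $j$.

**Proposition 1** (Alternating shears). *Fix $\alpha\in(0,1/2)$ and a sufficiently large $k$. Then $u\to0$ in $C^{2,\alpha}$. For large $N$, with uniform base and target, $\operatorname{Lip}v^\dagger(t,\cdot)\le1/(2\delta)$ for all $t$. For $t\in[1/2,1]$ and $|\xi|\le R$,*

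$$\delta^{-1}v^\dagger(t,\delta\xi)=\sum_{j=1}^Na_j(t)U_j(\xi)+E(t,\xi),\qquad |E|+\operatorname{Lip}_\xi E\le C.\tag{2}$$

*Each $a_j$ is nonnegative and supported in $I_j$, and $cN^2\le\int a_j\le CN^2$.*

### 4.3 DISCUSSION

The metric is exactly flat near the origin, so the shears are produced at a distance. A geodesic through that region may cross both patches of a pair. The Jacobian that determines its probability then contains the product of the two ripples. Averaging over directions removes each ripple separately but keeps their product, as in a moiré pattern.

Up to powers of $N$, ripples of height $\delta^\alpha$ and wavelength $\delta$ produce a velocity of size $\delta^{2\alpha}$ that varies on scale $\delta$. Its gradient has size $\delta^{2\alpha-1}$, which explains the threshold. A minimizing geodesic can reach both patches of pair $j$ only if it passes the origin at about the right time, so the shears act one after another.

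## 5 CONCLUSION

For geodesic flow matching with independent endpoints and regular positive densities, curvature and injectivity radius do not give uniform polynomial stability. A Hölder bound on the Ricci tensor, together with bounded geometry, gives a uniform Lipschitz constant exactly when its exponent exceeds one half. We have not determined the stability modulus at $\alpha=1/2$. For $\alpha<1/2$ we have not optimized the logarithmic power or proved a matching upper bound.

## A APPENDIX: A FORMULA FOR THE VELOCITY

Write $h=1-t$. For $\zeta=(x,\theta)$ in the unit tangent bundle $S\mathcal M$, let $\gamma_\zeta$ be the geodesic with initial vector $\zeta$. Let $\varphi_s$ be the geodesic flow and $\operatorname{cut}(\zeta)$ the cut time, which is continuous in $\zeta$. Distances in $S\mathcal M$ use the Sasaki metric.

In a parallel orthonormal frame along $\gamma_\zeta$, let $\mathcal R(s)$ be the $d\times d$ matrix of $\mathrm{Rm}(\cdot,\dot\gamma)\dot\gamma$. Define

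$$A_a''+\mathcal RA_a=0,\quad A_a(a)=0,\quad A_a'(a)=I,\qquad \mathcal B(a,b)=\frac{A_a(b)}{b-a},$$

with $\mathcal B(a,a)=I$. Thus $\mathcal B(a,b)$ is the differential of $\exp_{\gamma(a)}$ at $(b-a)\dot\gamma(a)$. Put

$$J_t(\zeta,\ell)=\ell^{d-1}\det\mathcal B(-t\ell,h\ell),\qquad q_t(\zeta,\ell)=\rho_0(\gamma_\zeta(-t\ell))\,\rho_1(\gamma_\zeta(h\ell)).$$

Let $\ell_t(\zeta)\in[r_0,D]$ be the largest $\ell$ for which $\gamma_\zeta$ minimizes on $[-t\ell,h\ell]$.

**Lemma 1** (Representation). *Under Assumptions 1 and 2, $v^\dagger(t,\cdot)=m_t/p_t$, where*

$$(p_t(x),m_t(x))=\int_{S_x\mathcal M}\int_0^{\ell_t(x,\theta)}(1,\ell\theta)\,q_tJ_t\,d\ell\,d\theta.\tag{3}$$

*Moreover $c\le p_t\le C$, and the conditional covariance of $Y_t$ given $X_t$ is at least $cI$.*

*Proof.* Write $X_1$ in polar coordinates about $X_0$. The initial unit vector $\zeta_0$ and the length $\ell$ have joint density $q_0J_0\mathbf 1\{\ell<\operatorname{cut}(\zeta_0)\}$ with respect to Liouville measure times $d\ell$. For fixed $\ell$, the substitution $\zeta=\varphi_{t\ell}\zeta_0$ preserves Liouville measure and gives $(X_t,Y_t)=(x,\ell\theta)$. This proves (3).

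The Jacobi equation gives $0\le J_t\le C$ on the domain of integration, and $J_t\ge\ell^{d-1}/2$ for $\ell\le c$. The bounds on $p_t$ follow. The conditional density of $Y_t$ is then at least $c$ on a ball of radius $c$, which bounds its covariance below. $\square$

## B PROOF OF THEOREM 1

Constants in this appendix depend only on the parameters of $\mathcal G_\alpha$. Steps 1 to 3 hold for all $\alpha\in(0,1)$. Reversing geodesics and exchanging the endpoints replaces $t$ by $1-t$, so in the estimates we may assume $t\le1/2$.

### B.1 STEP 1: UNIFORM CHARTS

By Jost & Karcher (1982), Assumption 1 gives a harmonic chart of radius $c$ about every point, in which $C^{-1}I\le(g_{ij})\le CI$ and $\|g_{ij}\|_{C^{1,\alpha}}\le C$. In such a chart, $g^{ab}\partial_a\partial_bg_{ij}+2\mathrm{Ric}_{ij}$ is quadratic in $\partial g$, with coefficients smooth in $g$ (DeTurck & Kazdan, 1981). Assumption 3 bounds $\mathrm{Ric}_{ij}$ in $C^\alpha$. Interior Schauder estimates therefore give $\|g_{ij}\|_{C^{2,\alpha}}\le C$ on smaller charts. The transformation rule for Christoffel symbols bounds the transition maps in $C^{3,\alpha}$.

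We use three consequences, for geodesics of length at most $4D$.

- The curvature tensor is bounded in $C^\alpha$. The geodesic flow and parallel transport are bounded in $C^{1,\alpha}$.
- The quantities $\mathcal B$ and $J_t$ are uniformly $C^\alpha$ in $\zeta$ and uniformly Lipschitz in their length parameters, by the Jacobi equation.
- The distance function is bounded in $C^{2,\alpha}$ where its values lie between two small positive constants. Indeed, its gradient in $x$ is $-\log_xy/|\log_xy|$, which is $C^{1,\alpha}$ by the inverse function theorem.

### B.2 STEP 2: THE CUT LOCUS

The next lemma says that the cut time can change quickly only where the Jacobian is small.

**Lemma 2** (Cut time and Jacobian). *For every $\zeta$ there is $\vartheta\in[0,2]$ such that, for all $\bar\zeta$ at distance $\epsilon>0$ from $\zeta$,*

$$J_0(\zeta,\operatorname{cut}(\zeta))\le C\vartheta^\alpha,\qquad \operatorname{cut}(\bar\zeta)-\operatorname{cut}(\zeta)\le C\epsilon(\vartheta+\epsilon)^{\alpha-1}.$$

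*Proof.* Put $\gamma=\gamma_\zeta$ and $b=\operatorname{cut}(\zeta)$. If $\gamma(b)$ is conjugate to $\gamma(0)$ along $\gamma$, set $\vartheta=0$. Otherwise there is a second minimizer $\tilde\gamma$ with the same endpoints, and we set $\vartheta=|\dot{\tilde\gamma}(0)-\dot\gamma(0)|$. Let $\vartheta_0$ be a small constant.

The first inequality is immediate when $\vartheta=0$ or $\vartheta>\vartheta_0$. In the remaining case, the $C^{1,\alpha}$ map $\exp_{\gamma(0)}$ takes the same value at two points at distance $b\vartheta$. Taylor's formula shows that its differential at $b\dot\gamma(0)$ has a singular value at most $C\vartheta^\alpha$, which proves the inequality.

For the second inequality we may assume that $\epsilon$ is small and that $y:=\operatorname{cut}(\bar\zeta)-b>0$. Let $\bar\gamma=\gamma_{\bar\zeta}$. Fix a large constant integer $n_0$, and let $\mathbf x$ and $\bar{\mathbf x}$ list the points of $\gamma$ and $\bar\gamma$ at times $ib/n_0$, $0\le i\le n_0$. For a list $\mathbf z$ of nodes, let $\mathcal L(\mathbf z)$ be the length of the broken geodesic through them, and let $\Theta(\mathbf z)$ be its final unit tangent, in coordinates. In the product of the charts centered at the nodes of $\mathbf x$, these maps are bounded in $C^{2,\alpha}$ and $C^{1,\alpha}$ respectively, on a ball of radius $c$. Also $|\bar{\mathbf x}-\mathbf x|\le C\epsilon$.

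Suppose that $\mathbf z$ has the same endpoints as $\bar{\mathbf x}$, and that its last segment has length $r\asymp b/n_0$. Append $\bar\gamma|_{[b,b+y]}$, and let $\phi$ be the turning angle at the junction. By Toponogov's hinge theorem, the distance between the free ends of the last two segments is at most its value in the plane of curvature $-\kappa$. The hyperbolic law of cosines bounds this by $r+y-cy\phi^2$. Since $\bar\gamma$ minimizes on $[0,b+y]$, we get

$$y\,|\Theta(\mathbf z)-\Theta(\bar{\mathbf x})|^2\le C\big(\mathcal L(\mathbf z)-\mathcal L(\bar{\mathbf x})\big).\tag{4}$$

*Case $\vartheta=0$.* Take a Jacobi field along $\gamma$ that vanishes at $0$ and $b$ and has unit derivative at $b$. Let $\eta$ list its values at the nodes. Then $|\eta|\le C$, $\nabla^2\mathcal L(\mathbf x)[\eta,\eta]=0$ and $|D\Theta(\mathbf x)\eta|\ge c$. At $\bar{\mathbf x}$ the last two quantities change by $O(\epsilon^\alpha)$, and $\nabla\mathcal L(\bar{\mathbf x})\cdot\eta=0$. Apply (4) to $\bar{\mathbf x}+s\eta$, divide by $s^2$ and let $s\to0$. This gives $y\le C\epsilon^\alpha$.

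*Case $0<\vartheta\le\vartheta_0$.* Write the nodes of $\tilde\gamma$ as $\mathbf x+\eta$. The end components of $\eta$ vanish. Since the geodesic flow is bi-Lipschitz, $|\eta|\le C\vartheta$ and $|\Theta(\mathbf x+\eta)-\Theta(\mathbf x)|\ge c\vartheta$. For $F$ bounded in $C^{1,\alpha}$ and $s\in[0,1]$,

$$|F(\bar{\mathbf x}+s\eta)-F(\bar{\mathbf x})-F(\mathbf x+s\eta)+F(\mathbf x)|\le C\min(\epsilon^\alpha\vartheta,\epsilon\vartheta^\alpha)\le C\vartheta\epsilon(\vartheta+\epsilon)^{\alpha-1}.\tag{5}$$

With $F=\Theta$, this gives $|\Theta(\bar{\mathbf x}+\eta)-\Theta(\bar{\mathbf x})|\ge c\vartheta$. Next take $F=\nabla\mathcal L$, pair with $\eta$ and integrate in $s$. We have $\nabla\mathcal L(\mathbf x)\cdot\eta=\nabla\mathcal L(\bar{\mathbf x})\cdot\eta=0$ and $\mathcal L(\mathbf x+\eta)=\mathcal L(\mathbf x)$. Hence

$$\mathcal L(\bar{\mathbf x}+\eta)-\mathcal L(\bar{\mathbf x})\le C\vartheta^2\epsilon(\vartheta+\epsilon)^{\alpha-1}.$$

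Inequality (4) now gives the claim.

*Case $\vartheta>\vartheta_0$.* Take the nodes of $\tilde\gamma$ and replace the two endpoints by those of $\bar{\mathbf x}$. The length is at most $b+C\epsilon$, and the turning angle is at least $c\vartheta_0-C\epsilon$. So (4) gives $y\le C\epsilon$. $\square$

We transfer this to $\ell_t$. Suppose that $\zeta$ and $\bar\zeta$ are at distance $\epsilon$, with $\ell=\ell_t(\zeta)\le\bar\ell=\ell_t(\bar\zeta)$. Continuity of the cut time gives $\operatorname{cut}(\varphi_{-t\ell}\zeta)=\ell$. Also $\operatorname{cut}(\varphi_{-t\ell}\bar\zeta)\ge\ell+h(\bar\ell-\ell)$. Since $h\ge1/2$, Lemma 2 at $\varphi_{-t\ell}\zeta$ yields

$$J_t(\zeta,\ell)\le C\vartheta^\alpha,\qquad \bar\ell-\ell\le C\epsilon(\vartheta+\epsilon)^{\alpha-1}\le C\epsilon^\alpha.\tag{6}$$

Thus $\ell_t$ is uniformly $C^\alpha$. By Step 1, both Jacobians are $O((\vartheta+\epsilon)^\alpha)$ on $[\ell,\bar\ell]$. Therefore

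$$\int_\ell^{\bar\ell}\big(|J_t(\zeta,l)|+|J_t(\bar\zeta,l)|\big)\,dl\le C\epsilon(\vartheta+\epsilon)^{2\alpha-1}.\tag{7}$$

For $\alpha\ge1/2$, the right side is at most $C\epsilon$.

### B.3 STEP 3: INVERTING THE EXPONENTIAL MAP

**Lemma 3.** *If a geodesic minimizes on an interval that contains $[a,b]$ and has length at least $b-a+\varrho$, where $\varrho>0$, then $\|\mathcal B(a,b)^{-1}\|=\|\mathcal B(b,a)^{-1}\|\le C/\varrho$.*

*Proof.* Constancy of the Wronskian gives $\mathcal B(b,a)=\mathcal B(a,b)^{\mathsf T}$. We may therefore assume that the interval contains $[a,b+\varrho/2]$.

The matrix $S=A_a'(b)A_a(b)^{-1}$ is symmetric, and $\langle Se,e\rangle$ is the index form of the Jacobi field on $[a,b]$ with end values $0$ and $e$. Comparison with the linear field having these end values gives $S\le CI/(b-a)$. Extending the Jacobi field linearly to zero on $[b,b+\varrho/2]$, and using nonnegativity of the index form, gives $S\ge-CI/\varrho$.

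The Jacobi equation also gives $|e|\le C(|A_a(b)e|+|A_a'(b)e|)$. Hence $\|A_a(b)^{-1}\|\le C/(b-a)+C/\varrho$. Multiply by $b-a$, and use $b-a\le D$ and $\varrho\le D$. $\square$

### B.4 STEP 4: DIFFERENTIATING THE JACOBIAN

From now on $\alpha>1/2$. Let $x_y$ be a unit-speed geodesic, and identify its tangent spaces with $\mathbb R^d$ by a parallel frame. Let $F(y)$ be $p_t(x_y)$ or a component of $m_t(x_y)$. We prove that

$$\limsup_{y\to0}|F(y)-F(0)|/|y|\le C.\tag{8}$$

In (3), replacing $q_t$ by its value at $y=0$ costs $O(|y|)$, by Assumption 2. Replacing the upper limit by $\ell(\theta):=\ell_t(x_0,\theta)$ costs $O(|y|)$, by (7). It remains to bound $\mathcal I'(0)$, where

$$\mathcal I(y)=\int_{S^{d-1}}\int_0^{\ell(\theta)}q(\theta,\ell)\,J_t(x_y,\theta,\ell)\,d\ell\,d\theta$$

and $q$ is bounded and Lipschitz. This derivative exists because the metric is smooth.

Let $\widehat R_y(z)$ be the curvature tensor at $\exp_{x_y}z$, written in the radially transported frame. Variation of constants in the Jacobi equation gives, with $a=-t\ell$ and $b=h\ell$,

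$$\partial_yJ_t=-\ell^{d-2}\int_a^b(b-s)(s-a)\operatorname{tr}\big[\operatorname{adj}\mathcal B(a,b)\,\mathcal B(s,b)\,\partial_y\mathcal R(s)\,\mathcal B(a,s)\big]\,ds.$$

Since $\mathcal R(s)=\widehat R_y(s\theta)(\cdot,\theta)\theta$, it follows that

$$\mathcal I'(0)=\int_{S^{d-1}}\int_{-D}^D\big\langle H(\theta,s),\partial_y\widehat R_y(s\theta)|_{y=0}\big\rangle\,ds\,d\theta,$$

$$H(\theta,s)=\int_0^{\ell(\theta)}(h\ell-s)_+(s+t\ell)_+\,G(\theta,\ell,s)\,d\ell.$$

Here $G$ is a bounded tensor, uniformly $C^\alpha$ in $\theta$ and uniformly Lipschitz in $(\ell,s)$.

We now trade the $y$ derivative for a derivative in $z$. The field $V_\theta(s)=\partial_y\exp_{x_y}(s\theta)|_{y=0}$ is the Jacobi field with initial value $\dot x_0$ and zero initial derivative. It is uniformly $C^\alpha$. For $-t\ell(\theta)<s<h\ell(\theta)$, put $U=\mathcal B(0,s)^{-1}V_\theta(s)$.

Varying $y$, and varying $z=s\theta$ in direction $U$, move the point $\exp_{x_y}z$ with the same velocity. The two motions of the frame differ by an infinitesimal rotation of size $O(1+|U|)$. Since the curvature is bounded,

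$$\partial_y\widehat R_y(s\theta)|_{y=0}=\partial_U\widehat R_0(s\theta)+O(1+|U|).\tag{9}$$

Put $Q=H\otimes U$ on this range of $s$, and $Q=0$ elsewhere. We claim that $Q$ is uniformly $C^\alpha$ in $(\theta,s)$ on each of the regions $s\le0$ and $s\ge0$.

*The region $s\le0$.* By (6), $H$ is uniformly $C^\alpha$. Wherever $U$ is defined, the minimizing segment extends a distance $h\ell(\theta)\ge r_0/2$ beyond $0$. Lemma 3 therefore bounds $\mathcal B(0,s)^{-1}$, so $U$ is bounded and uniformly $C^\alpha$ there. Since $H$ vanishes elsewhere, the claim follows.

*The region $s\ge0$.* Let $\varrho=(h\ell(\theta)-s)_+$, which is uniformly $C^\alpha$. The substitution $h\ell=s+r\varrho$, $0\le r\le1$, shows that $H=\varrho^2\widetilde H$ with $\widetilde H$ uniformly $C^\alpha$. Writing $\mathcal B=\mathcal B(0,s)$, Lemma 3 gives $\|\varrho\mathcal B^{-1}\|\le C$. At two points where $\varrho>0$,

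$$\varrho_1^2\mathcal B_1^{-1}-\varrho_2^2\mathcal B_2^{-1}=(\varrho_1-\varrho_2)(\varrho_1\mathcal B_1^{-1}+\varrho_2\mathcal B_2^{-1})+\varrho_1\mathcal B_1^{-1}(\mathcal B_2-\mathcal B_1)\varrho_2\mathcal B_2^{-1}.$$

If $\varrho_2=0$, use $\|\varrho_1^2\mathcal B_1^{-1}\|\le C|\varrho_1-\varrho_2|$ instead. Thus $\varrho^2\mathcal B^{-1}$, extended by zero, is uniformly $C^\alpha$, and the claim follows.

Define $\mathcal K(r\theta)=r^{1-d}\big(Q(\theta,r)+Q(-\theta,-r)\big)$ for $r>0$. By (9),

$$\mathcal I'(0)=\int_{\mathbb R^d}\langle\mathcal K,\nabla f\rangle\,dz+O(1),$$

where $f$ is $\widehat R_0$ times a smooth cutoff equal to one on $|z|\le D$. We have $\|f\|_{C^\alpha}\le C$ and $\|\mathcal K\|_{L^1}\le C$.

For small $e\in\mathbb R^d$ we also have $\|\mathcal K(\cdot+e)-\mathcal K\|_{L^1}\le C|e|^\alpha$. The region $|z|\le2|e|$ contributes $O(|e|)$. Elsewhere the difference is at most $C|e|^\alpha|z|^{1-d-\alpha}$, which is integrable on bounded sets.

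The Littlewood–Paley pieces at frequency $2^j$ therefore satisfy $\|\mathcal K_j\|_{L^1}\le C2^{-j\alpha}$ and $\|\nabla f_j\|_{L^\infty}\le C2^{j(1-\alpha)}$. Only pieces of comparable frequency have nonzero pairing. Hence

$$|\mathcal I'(0)|\le C+C\sum_{j\ge0}2^{j(1-2\alpha)}\le C,$$

which proves (8).

### B.5 STEP 5: CONCLUDE THE STABILITY BOUND

Inequality (8) holds at every point of every geodesic, so $p_t$ and $m_t$ are uniformly Lipschitz. By Lemma 1, so is $v^\dagger$.

Differentiating $\mathbb Ef(X_t)$ for smooth $f$ shows that $p_t$ solves the continuity equation with velocity $v^\dagger$. For a bounded, uniformly Lipschitz velocity, every weakly continuous probability solution is the pushforward of its initial value by the flow (Ambrosio et al., 2008, Section 8.1). This applies after embedding $\mathcal M$ in a Euclidean space and extending the field. Path consistency follows, and in particular $\mu^{v^\dagger}=\mu^*$.

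Finally, let $r(t)$ be the distance between the trajectories of $w$ and $v^\dagger$ from a common starting point. First variation along any minimizing geodesic bounds its upper right derivative by $Lr+\|w-v^\dagger\|_\infty$. Grönwall's inequality gives the Wasserstein bound, as in Baheri (2026). $\square$

## C PROOF OF PROPOSITION 1

Constants $c,C$ are independent of $N$. The symbol $\Pi$ denotes a factor bounded by a fixed polynomial in $N$, $R$, $\sigma^{-1}$, $\omega^{-1}$ and $\lambda\delta^{-1/2}$. Such a factor is at most a power of $N$ that does not depend on $k$. We choose $k$ so large that every expression $\Pi\delta^{1/2-\alpha}$ below tends to zero.

For a function of $\xi$ on the disc $|\xi|\le R$, put $\|f\|_*=\sup|f|+\operatorname{Lip}_\xi f$. This norm is submultiplicative, and $O_*$ denotes a bound in it. Functions of $x$ are evaluated at $x=\delta\xi$.

### C.1 STEP 1: GLOBAL GEOMETRY

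From (1),

$$|\nabla^iu|\le C\lambda\sigma^{-1}\delta^{2-i}\qquad(0\le i\le5).\tag{10}$$

Thus $|u|\le\delta^2$, $|\nabla u|\le\delta$ and $\|u\|_{C^{2,\alpha}}\le\Pi\delta^{1/2-\alpha}\to0$. The Gauss curvature $K=-e^{-2u}\Delta u$ satisfies

$$K=\lambda\sum_jb_j(r)\chi_j(\phi)\cos(\phi/\delta)+K_1,\qquad |K_1|+\delta|\nabla K_1|\le\Pi\delta^{3/2}.\tag{11}$$

On the universal cover, geodesics of length at most $3$ stay within $O(\delta)$ of straight lines. On balls of radius $3$, the exponential maps are $C^1$-close to translations. They are therefore injective there, and $J_t=\ell(1+o(1))$.

It follows that a cut point of $z$ has two distinct nearest lifts $y$ and $y'$. Comparing each with its neighboring lifts shows that $|y-z|_\infty$ and $|y'-z|_\infty$ are at most $1+O(\delta^2)$. Since $|y-y'|_\infty\ge2$, both equal $1+O(\delta^2)$. Hence the injectivity radius is at least $1/2$, and

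$$\ell_t(x,\theta)=\ell^0(\theta)+O(\delta),\qquad \ell^0(\theta):=1/|e_\theta|_\infty.$$

Estimate (6) now applies with uniform constants. Since $J_t\ge1/2$ at cut points, it forces $\vartheta\ge c$. So $\ell_t$ is $C$-Lipschitz.

The Jacobi equation gives $\operatorname{Lip}_\zeta J_t\le C(1+\|\nabla K\|_\infty)=o(1/\delta)$. Formula (3) then gives the stated bound on $\operatorname{Lip}v^\dagger$.

We also have $\|J_t\|_*\le C$ and $\|\ell_t-\ell^0\|_*\le C\delta$. If $\mathsf V$ is the total volume, it follows that

$$\mathsf V^2(p_t,m_t)=(\tilde p,\tilde m)+O_*(\delta),\qquad(\tilde p,\tilde m):=\int_{S^1}\int_0^{\ell^0(\theta)}(1,\ell e_\theta)J_t\,d\ell\,d\theta.\tag{12}$$

For the flat metric, $J_t=\ell$ and $(\tilde p,\tilde m)=(4,0)$.

### C.2 STEP 2: CURVATURE ALONG A GEODESIC

Let $\gamma$ start at $\delta\xi$ in direction $e_\theta$, and let $|s|\le\ell^0(\theta)$. Then $\gamma(s)=se_\theta+O(\delta R)$, so $\gamma$ meets no periodic copy of a patch. It meets a patch only if $\theta$ or $\theta-\pi$ is within $2\omega$ of some $\theta_j$, and then it meets only pair $j$. In all other directions, $J_t=\ell$.

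Suppose that $|\theta-\theta_j|\le2\omega$. The function $\mathsf K(s)=K(\gamma(s))$ is supported in the two intervals $|s-s_j^\pm|\le2\sigma$. Between them, $\gamma$ is exactly the line $\gamma_0(s)=\delta\xi+se_\theta$.

The geodesic flow is uniformly Lipschitz, so the $\xi$ derivatives of $\gamma$ and $\dot\gamma$ are $O(\delta)$. The geodesic equation and (10) give $\|\ddot\gamma\|_*\le C\lambda\sigma^{-1}\delta$. Integrating twice across either interval gives $\|\gamma-\gamma_0\|_*\le C\lambda\sigma\delta$ there. Along the segment from $\gamma_0(s)$ to $\gamma(s)$ we have $\|\nabla K\|_*\le C\lambda/(\sigma\delta)$. Therefore $\|K(\gamma)-K(\gamma_0)\|_*\le C\lambda^2$ on these intervals.

Let $y=\xi\cdot(-\sin\theta,\cos\theta)$. On the same intervals, the polar coordinates of $\gamma_0(s)$ are

$$r=s+O_*(\delta R),\qquad \phi=\theta+\delta y/s+O_*(\delta^2R^2).$$

Define

$$\mathsf K_0(s)=\lambda b_j(s)\chi_j(\theta)\cos(\theta/\delta+y/s),\qquad \mathsf e=\lambda^2\sigma R+\Pi\delta^{3/2}.$$

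Using (11), we conclude that

$$\int\|\mathsf K_0\|_*\,ds\le C\lambda,\qquad\int\|\mathsf K-\mathsf K_0\|_*\,ds\le C\mathsf e.\tag{13}$$

By Table 1, $\mathsf e\le2\delta$.

### C.3 STEP 3: THE PRODUCT OF TWO RIPPLES

Iterate the integral form of the scalar Jacobi equation. By (13), the terms of degree three and higher sum to $O_*(\lambda^3)$, which is absorbed in $\mathsf e$. Hence

$$J_t=\ell-\int(s+t\ell)_+(h\ell-s)_+\mathsf K_0(s)\,ds+\iint_{s<s'}(s+t\ell)_+(s'-s)(h\ell-s')_+\mathsf K_0(s)\mathsf K_0(s')\,ds\,ds'+O_*(\mathsf e).$$

If $s$ and $s'$ belong to the same patch, then $s'-s\le2\sigma$. These pairs contribute $O_*(\lambda^2\sigma)$. If they belong to opposite patches, replace them by $s_j^-$ and $s_j^+$ everywhere except in $b_j$. This costs $O_*(\lambda^2\sigma R)$. The product formula for cosines then gives

$$J_t=\ell+\tfrac12\lambda^2\chi_j(\theta)^2P_j(t,\ell)\cos(\nu_jy)+\operatorname{Re}\big(z_1e^{i\theta/\delta}+z_2e^{2i\theta/\delta}\big)+O_*(\mathsf e),\tag{14}$$

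where

$$P_j(t,\ell)=(s_j^+-s_j^-)(t\ell+s_j^-)_+(h\ell-s_j^+)_+.$$

The amplitudes $z_1,z_2$ are supported in $|\theta-\theta_j|\le\omega$. They and their $\theta$ derivatives are $O_*(\Pi\delta^{1/2})$. After integrating in $\ell$, one integration by parts in $\theta$ shows that their total contribution to (12) is $O_*(\Pi\delta^{3/2})$.

If instead $\theta-\pi$ is near $\theta_j$, the patches lie at parameters near $-1/4$ and $3/4$. For $t\ge1/2$ the segment does not reach the second one. The same calculation then gives (14) without the terms that couple opposite patches.

### C.4 STEP 4: THE TIME WINDOWS

Insert (14) into (12). In the term containing $P_j$, replace $\theta$ by $0$ for odd $j$ and by $\pi/2$ for even $j$, except inside $\chi_j$. The angle changes by $O(N\omega)$ on a set of total measure $O(N\omega)$. The total cost is thus $O_*(\lambda^2N^2\omega^2R)=O_*(\delta)$. We obtain

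$$\tilde m=4\delta\sum_ja_j(t)U_j+O_*(\delta),\qquad a_j(t)=\frac{\lambda^2\omega\|\chi\|_{L^2}^2}{8\delta}\int_0^1\ell P_j(t,\ell)\,d\ell.$$

Also $\tilde p=4+O_*(\Pi\delta)$ and $\|\sum_ja_jU_j\|_*\le\Pi$. Taking the quotient in (12) proves (2).

The two quantities inside the positive parts of $P_j$ sum to $\ell-1+2\tau$. For $\ell\le1$, positivity of $P_j$ therefore requires $\ell>1-2\tau$, and then $P_j\le\tau^2$. Positivity of each factor separately requires $t\in I_j$. Conversely, both factors are at least $\tau/2$ when $|t-t_j|\le\tau/4$ and $1-\tau/4\le\ell\le1$. So $\int a_j\asymp\lambda^2\omega\tau^4/\delta=N^2$. $\square$

## D PROOF OF THEOREM 2

First take $d=2$, and work in the coordinate $\xi=x/\delta$. By (2), a trajectory that visits $|\xi|\le R/3$ during $[1/2,1]$ travels at most $CN^3$ in that period. It therefore stays in $|\xi|\le R/2$. Let $t_*=t_1-\tau$, and let $F$ be the rescaled flow from time $t_*$ to time $1$. Put $\varepsilon=2^{-N}$.

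**Step 1: the map over one window.** On $I_j$, let $S^t$ be the flow of $a_j(t)U_j$. This is a shear whose first two derivatives are $O(N^2)$, as are those of its inverse. If $\xi(t)$ solves the full equation, then $z=(S^t)^{-1}\xi$ solves

$$\dot z=(DS^t(z))^{-1}E(t,S^tz).$$

The right side has size $O(N^2)$ and Lipschitz constant $O(N^4)$, and $|I_j|=2N^{-5}$. The flow over $I_j$ therefore equals $S_j\circ Q_j$, where

$$S_j(\xi)=\xi+\Big(\int a_j\Big)U_j(\xi),\qquad|Q_j-\mathrm{id}|\le CN^{-3},\qquad\operatorname{Lip}(Q_j-\mathrm{id})\le C/N.\tag{15}$$

In particular, $\operatorname{Lip}F\le(CN^2)^N$ on $|\xi|\le R/3$.

**Step 2: most trajectories separate exponentially.** In window $j$, let $\xi_\perp$ be the coordinate on which $U_j$ depends, and let $\xi_\parallel$ be the other. Call a point of $|\xi|\le R/4$ *good* if its trajectory from time $t_*$ satisfies $|\sin(\nu_j\xi_\perp)|\ge N^{-3/2}$ at the start of every $I_j$.

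Each condition excludes an area $O(R^2N^{-3/2})$ from the disc $|\xi|\le R/2$. As in B.5, the flow transports the densities $p_t$, which are bounded above and below by Lemma 1. So the points that are not good have area $O(R^2N^{-1/2})$, and the good points have area at least $cR^2$.

Fix a good point $\xi$, and let $e_2=(0,1)$. Let $z_j(y)$ be the difference of the trajectories from $\xi+ye_2$ and $\xi$ after $j$ windows. We claim that

$$\max_{0\le j\le N}|z_j(y)|\le N^{-2}\quad\Longrightarrow\quad|z_j(y)|\ge3|z_{j-1}(y)|\ \text{ for }1\le j\le N.\tag{16}$$

Suppose that the difference $z$ entering window $j$ satisfies $|z_\parallel|\le|z_\perp|$, as it does for $j=1$. By (15), the difference $z'$ after $Q_j$ satisfies $|z'_\perp|\ge|z|/2$ and $|z'|\le2|z|$. Both points are then within $CN^{-2}$ of the position of the good trajectory at the start of the window. Between their $\perp$ coordinates, the slope of the shear thus has magnitude at least $cN^{1/2}\ge10$.

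By the mean value theorem, the outgoing $\parallel$ component has size at least $5|z|-2|z|=3|z|$. The outgoing $\perp$ component has size at most $2|z|$. The two coordinates exchange roles in the next window, so induction proves (16).

The hypothesis of (16) must fail at $y=\varepsilon/2$, since $3^N\varepsilon/2>N^{-2}$. By continuity, some $y\le\varepsilon/2$ has $\max_j|z_j(y)|=N^{-2}$. By (16), this maximum is attained at $j=N$. After the last window the field is $E$, whose flow is uniformly bi-Lipschitz. Hence

$$|F(\xi+ye_2)-F(\xi)|\ge cN^{-2}.\tag{17}$$

**Step 3: two small perturbations.** Choose a maximal $C_1\varepsilon$-separated set of good points, where $C_1$ is a large constant. It has at least $cR^2/\varepsilon^2$ elements. For at least half of them, (17) holds for the same coordinate $F_i$, with a smaller $c$. Keep those points. For each retained point $\xi$, label the two vectors $0$ and $ye_2$ as $q^+$ and $q^-$ so that

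$$F_i(\xi+q^+)-F_i(\xi+q^-)\ge cN^{-2}.\tag{18}$$

Let $\xi(t)$, $t\in[1/2,t_*]$, be the trajectory ending at $\xi$. The field during this period is $E$, so these trajectories stay $4\varepsilon$ apart when $C_1$ is large. For these times and $|z|\le2\varepsilon$, replace the rescaled field at $\xi(t)+z$ by

$$\psi(z)E(t,\xi(t))+(1-\psi(z))E(t,\xi(t)+z)-N^3\Big(1-\frac{|z|}{\varepsilon}\Big)_+(z-q^\pm),\tag{19}$$

where $\psi(z)=\min(1,2-|z|/\varepsilon)$. Leave it unchanged elsewhere. In the original coordinates this defines admissible fields $w^\pm$ with

$$\|w^\pm-v^\dagger\|_\infty\le C\delta N^3\varepsilon\le2^{-N},\qquad\operatorname{Lip}(w^\pm-v^\dagger)\le CN^3.\tag{20}$$

By Proposition 1, all three fields are $N^k$-Lipschitz.

**Step 4: the two output laws are far apart.** Each moving disc $|z|\le\varepsilon$ is invariant under both perturbed flows. The fields agree outside these discs, so particles outside have identical trajectories for the two signs.

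Inside a disc, write $z=q^\pm+r(z_0-q^\pm)$ with $|z_0|=\varepsilon$ and $0\le r\le1$. The point $z_0$ stays fixed. Since $|q^\pm|\le\varepsilon/2$, equation (19) gives

$$\dot r\le-\tfrac12N^3r(1-r).$$

The perturbation lasts at least a time $1/4$. Every particle starting with $r\le1-e^{-N^2}$ therefore ends with $r\le e^{-N^2}$. Since $p_{1/2}\asymp1$, the other particles carry a fraction $O(e^{-N^2})$ of the mass of the disc.

The mean final value of $\xi_i$ over particles in this disc is consequently

$$F_i(\xi+q^\pm)+O\big((CN^2)^Ne^{-N^2}\big)=F_i(\xi+q^\pm)+o(N^{-2}).$$

The discs have total mass at least $c\delta^2R^2$. Let $f$ be a $1$-Lipschitz function on the torus that equals $x_i$ on the flat disc $|x|\le\delta R$. By (18),

$$\int f\,d\mu^{w^+}-\int f\,d\mu^{w^-}\ge c\delta^3R^2N^{-2}\ge2\delta^3.$$

For one of the two signs, therefore, $W_2(\mu^{w^\pm},\mu^*)\ge W_1(\mu^{w^\pm},\mu^*)\ge\delta^3=N^{-3k}$. Call that field $w$.

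For $d>2$, take the product with the flat $\mathbb T^{d-2}$. The interpolations in the two factors are independent, and the flat factor has zero regression target. Extend both fields by zero in the new directions and use the same test function. $\square$

## E PROOF OF THEOREM 3

By taking products, it again suffices to treat $d=2$. Fix $t=3/4$, $s^-=-1/2$ and $s^+=1/8$. Let $b^\pm(r)=\sigma^{-1}\chi((r-s^\pm)/\sigma)$, where $\sigma$ is now a small constant. For an integer $M$, put $\eta=M^{-1/4}$ and $\delta_j=4^j\delta$. In place of (1), take $u=\sum_{j=1}^Mu_j$ with

$$u_j=\eta\,\delta_j^{5/2}r^2\chi(10\phi)\big[b^-(r)\cos(\phi/\delta_j)+b^+(r)\sin(\phi/\delta_j)\big].$$

We fix $M$ and let $\delta\to0$. Since $\sum_j\min(\delta_j^{1/2},s\,\delta_j^{-1/2})\le Cs^{1/2}$ for all $s>0$, we have $\|u\|_{C^{2,1/2}}\le C_\sigma\eta$ for small $\delta$.

Step C.1 applies with $R=1$ and Hölder exponent $1/4$. Indeed, $|u|\le\delta^2$, $|\nabla u|\le\delta$, $\|u\|_{C^{2,1/4}}\to0$ and $\delta\|\nabla K\|_\infty\to0$. So (12) holds, for small $\delta$, with a constant independent of $M$. Write $\tilde m[u]$ for the vector integral there.

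**Step 1: one frequency.** Apply C.2 and C.3 to $u_j$ alone, with wavelength $\delta_j$, strength $\lambda=\eta\delta_j^{1/2}$ and $R=1$. The factors $\Pi$ are now independent of $\delta$. In the reversed directions only one patch is reached, since $h\ell<1/2-2\sigma$.

The sine on the second patch changes $\cos(\nu y)$ in (14) to $\sin(\nu y)$, where $\nu=1/s^+-1/s^-=10$. Differentiating the first component at the origin gives

$$\partial_{x_2}\tilde m_1[u_j](0)=\eta^2(c_0+O(\sigma))+o(1),$$

$$c_0=\frac\nu2\int\chi(10\theta)^2\cos^2\theta\int_0^{\ell^0(\theta)}\ell P(3/4,\ell)\,d\ell\,d\theta.$$

Here $P$ is defined as in (14). It is positive for $\ell>2/3$, so $c_0>0$. Fix $\sigma$ so that the $O(\sigma)$ term is at most $c_0/2$ in absolute value.

**Step 2: the frequencies add.** In this step constants may depend on $M$. Along a geodesic of the full metric, $\gamma-\gamma_0$ and its $s$ derivative are $O_*(\delta^{3/2})$. Substituting this into the geodesic equation gives $\gamma=\gamma_0+\gamma_1+O_*(\delta^2)$. The term $\gamma_1$ has zero initial data and solves $\ddot\gamma_1=-\Gamma(\gamma_0)(e_\theta,e_\theta)$. The Christoffel symbols $\Gamma$ are linear in $\nabla u$, so $\gamma_1$ is linear in $u$. Taylor's formula gives

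$$K(\gamma)=-\Delta u(\gamma_0)-\nabla\Delta u(\gamma_0)\cdot\gamma_1+O_*(\delta^{3/2}).$$

By the iterated Jacobi equation, $J_t-\ell$ is therefore a linear expression in $u$, plus a quadratic one, plus $O_*(\delta^{3/2})$.

Along $\gamma_0$, each derivative of $u_j$ of order $i\le3$ has the form $\operatorname{Re}\big(ze^{\sqrt{-1}\,\theta/\delta_j}\big)$. The amplitude $z$ is compactly supported in the angular windows, and both $z$ and $\partial_\theta z$ are $O_*(\delta^{5/2-i})$. A quadratic term coupling $j\ne j'$ thus has amplitude $O_*(\delta)$ and angular frequency $|\delta_j^{-1}\pm\delta_{j'}^{-1}|\ge c/\delta$. Integration by parts makes its contribution $O_*(\delta^2)$. Hence

$$\tilde m[u]=\sum_j\tilde m[u_j]+O_*(\delta^{3/2}).$$

**Step 3: conclude.** For small $\delta$ we now have $\partial_{x_2}\tilde m_1[u](0)\ge c_0\eta^2M/4$. By (12), the Lipschitz constant of $m_t$ on $|x|\le\delta$ is at least $c\sqrt M-C$, with $c,C$ independent of $M$.

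The same expansion gives $\mathsf V^2p_t=4+O_*(\delta)$ and $m_t=O_*(\delta)$, with constants depending on $M$. The variation of the denominator therefore contributes $o(1)$ to the Lipschitz constant of $m_t/p_t$. Choosing $\delta$ small for each $M$ yields

$$\operatorname{Lip}v^\dagger(3/4,\cdot)\ge c\sqrt M-C,\qquad\|u\|_{C^{2,1/2}}\le CM^{-1/4}.\qquad\square$$

## F PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* The curvatures of our examples tend to zero in the stated Hölder norms. Their diameters tend to $\sqrt d$, their volumes tend to $2^d$, and their injectivity radii are at least $1/2$ by C.1. They therefore eventually belong to $\mathcal G_\alpha$. Theorem 1 covers $\alpha>1/2$, and Theorem 3 rules out a uniform Lipschitz bound for every $\alpha\le1/2$. Theorem 2 with $N=\lceil\log_2(1/\epsilon)\rceil$ gives the lower bound on $\Omega_\alpha$. $\square$

*Proof of Corollary 2.* Let $f=w-v^\dagger$ and $\varrho^2=\mathbb E|f(T,X_T)|^2$. On a fixed fraction of each moving disc, the last term of (19) has size at least $cN^3\varepsilon$ and dominates the other changes. Together with (20), this gives

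$$\|f\|_\infty\le1/n,\qquad\|f\|_\infty/\varrho\le C/\delta=CN^k.$$

The difference between the losses of $w$ and $v^\dagger$ on one sample is

$$\Xi=|f|^2-2\langle f,Y_T-v^\dagger\rangle.$$

Its mean is $\varrho^2$. By Lemma 1, its variance is at least $c\varrho^2$. Since the labels are bounded, its centered third absolute moment is at most $C\|f\|_\infty\varrho^2$.

Let $Z$ be a standard normal variable. The Berry–Esseen theorem gives

$$\mathbb P\Big(\sum_{i=1}^n\Xi_i<0\Big)\ge\mathbb P\big(Z<-C\sqrt n\,\varrho\big)-\frac{CN^k}{\sqrt n},$$

and the right side tends to $1/2$. On this event $w$ is the unique empirical minimizer, so Theorem 2 gives the claim. $\square$
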